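\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Reg}{\mathrm{Reg}}
\title{Hierarchical Learning With No Feedback Below the Root:
Trading Secret Key Bits for Regret Against a Reactive Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A tree of selectors routes each request to one of $K$ leaves, and only the
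root sees the binary response. Armstrong showed that one feedback bit per
active link and round can replace a broadcast of the response. This paper
removes that bit. A selector below the root sees only the rounds in which
it is invoked. The environment is reactive, so it may choose the responses
from the leaves used so far. The selectors cooperate, know the tree and the
horizon $T$, and share a round counter and a secret key of $\kappa$ bits
drawn in advance. For every fixed tree of depth at least two, the paper
determines the minimax expected regret at every key length, up to
logarithmic factors. It is $T^{2/3}$ for $\kappa\le T^{2/3}$, it is
$T/\sqrt\kappa$ for $T^{2/3}\le\kappa\le T$, and it is $\sqrt T$ for
$\kappa\ge T$. With one key bit per round the regret is
$O(\sqrt{KT\log K}\,\log^4T)$ on every tree, whatever its depth. Up to
logarithms this is the regret of a single bandit learner that controls all
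the leaves. The protocol keeps a secret plan of future requests and changes
its distribution mostly by staying silent. A multiscale update rule earns
negative regret that pays for the remaining signals.
\end{abstract}

\noindent\textbf{Keywords:} Adaptive adversary, adversarial bandits,
hierarchical learning automata, implicit communication, minimax regret,
shared randomness.

% ==================================================================
\section{Introduction}
\label{sec:intro}
% ==================================================================

Suppose a gateway hands each job to a provider, the provider hands it to a
model, and the model picks a server. The gateway alone finds out whether
the job succeeded, and the interfaces have no field in which to say so. The
servers also react to being used. They warm up, become congested, or are
attacked by someone who watches the traffic. Which server is good tomorrow
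depends on where the jobs went today.

Classical hierarchies of learning automata give the response to every
automaton that updates~\cite{TR81,TP95}. Armstrong~\cite{Armstrong26}
replaced this broadcast by one bit per active link, the sign of the change
in the child's share. That bit equals the response, and it must still be
delivered. His analysis explicitly leaves out a child that sees only its
traffic. This paper asks how well a hierarchy of such children can learn
when the environment reacts to it.

The root can write a message into the traffic by withholding requests from
a child. When the other children are bad, each withheld request costs a
constant. Two obstacles then point to regret $T^{2/3}$. The first is
credit. The root knows the response but not the leaf, and the lower levels
know the leaf but not the response. Reporting $s$ responses costs about $s$
and leaves an estimation error of about $T/\sqrt s$. The second is lag.
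Between messages the lower levels cannot adapt, while the environment can.
A learner that changes a visible strategy only $s$ times has regret of
order $T/\sqrt s$, even with full information~\cite{Chen20}. In both cases
the total $s+T/\sqrt s$ is at least $T^{2/3}$.

This paper shows that a shared secret removes both obstacles, and it
determines how long the secret must be. The key is drawn before the first
round, so it says nothing about any response. Yet one key bit per round
restores the regret of a centralised learner, up to logarithmic factors.

\subsection{Contributions}

All results concern cooperating selectors with a common clock, in the model
of Section~\ref{sec:model}.

\begin{enumerate}
\item \textbf{The minimax regret at every key length}
(Theorem~\ref{thm:main}). On a fixed tree of depth at least two it is
$T/\sqrt{\bar\kappa}$ up to logarithmic factors, where $\bar\kappa$ is the
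key length clipped to $[T^{2/3},T]$.

\item \textbf{A keyed protocol} (Theorem~\ref{thm:keyed}). For
$1\le\kappa\le T$ its expected regret is
$O(T\sqrt{K\log K/\kappa}\,\log^4T)$ against every reactive environment.
The bound does not depend on the shape of the tree.

\item \textbf{A multiscale update rule} (Lemma~\ref{lem:rule}). It is
exponential weights with a step that shrinks slowly with the time scale.
Its regret bound has a negative term for its own movement at every scale.

\item \textbf{Protocols with no key} (Theorem~\ref{thm:keyless},
Corollary~\ref{cor:oblivious}). The regret is $O(K^2T^{2/3}\log T)$ against
a reactive environment, and $O(\sqrt{KT\log K}\,\log^4T)$ against one that
fixes its responses in advance.

\item \textbf{A lower bound for all protocols} (Theorem~\ref{thm:lower}).
The environment cancels whatever the root could learn from a predictable
choice of leaf. On a fixed tree of depth at least two, regret $\sqrt T$
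therefore needs a key of length $T$, both up to logarithmic factors.
\end{enumerate}

\subsection{What is not claimed}

The protocols are designed jointly and every selector follows them. They
use more memory than a classical automaton, and exact arithmetic. The keyed
protocol lets the root compute the leaf on some rounds, so it does not meet
the opacity and local-updating conditions of~\cite{Armstrong26}. The lower
bound uses an environment with unlimited computation. The logarithmic
factors are not optimised, and the dependence on $K$ is matched only in the
cases of Remark~\ref{rem:K}.

% ==================================================================
\section{Related Work}
\label{sec:related}
% ==================================================================

\subsection{Hierarchies of learners}
The results of~\cite{TR81,TP95} concern convergence in stationary
environments, and~\cite{Armstrong26} transfers such results to the sign
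protocol. The closest regret bound is that of Hou~\cite{Hou24}. There each
active node receives the response and its own probability of being reached,
and a tree with $D$ levels of selectors has regret $O(T^{D/(D+1)})$. Hou's
nodes know less about one another than the selectors here, but they receive
feedback. Corralling~\cite{Agarwal17} also sends loss estimates to the
lower learners. Table~\ref{tab:compare} compares the settings.

\begin{table}[t]
\caption{What an active non-root selector is told, and the resulting
guarantee. Logarithms are omitted, as is the dependence on the tree in the
second and fourth rows.}
\label{tab:compare}
\centering
\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Approach & Feedback & Environment & Guarantee \\
\midrule
Sign protocol~\cite{Armstrong26} & one bit & stochastic & same paths as broadcast \\
Hou~\cite{Hou24} & response, reach probability & oblivious & $T^{D/(D+1)}$ \\
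\midrule
This work, no key & none & oblivious & $\sqrt{KT}$ \\
This work, $\kappa\le T^{2/3}$ & none & reactive & $T^{2/3}$ \\
This work, $T^{2/3}\le\kappa\le T$ & none & reactive & $T\sqrt{K/\kappa}$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Signalling through actions}
Players in a multiplayer bandit can signal by colliding.
Bubeck et al.~\cite{Bubeck20} and Gan~\cite{Gan26} obtain square-root
regret in this way against oblivious adversaries, with every player seeing
its own reward. They remove shared randomness by Newman's
argument~\cite{Newman91}, as Corollary~\ref{cor:oblivious} does.
Theorem~\ref{thm:lower} shows that no such removal is possible here once
the environment reacts.

\subsection{Lazy learners}
Follow the lazy leader~\cite{KV05} and the shrinking
dartboard~\cite{Geulen10} keep a hidden sample and redraw it rarely, so
that its law follows a moving target. They need an oblivious adversary. An
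adaptive one forces linear regret on a learner that rarely switches
action~\cite{AT18}. Lemma~\ref{lem:refresh} is a coupling of the dartboard
type. It is applied here to a plan of future actions, which the adversary
has not yet seen.

\subsection{Other tools}
The update rule splits time as the binary counter of~\cite{Dwork10} does,
and its analysis uses the mix loss of~\cite{deRooij14}. Negative regret
from a varying step also drives~\cite{Agarwal17}, where the step varies
with time and not with scale. The protocols use label-efficient
sampling~\cite{CLS05}, implicit exploration~\cite{Neu15}, the bonus of
Exp3.P~\cite{Auer02}, interleaving against delay~\cite{WO02}, heavy
paths~\cite{ST83} and random polynomials~\cite{Joffe74}. One step of the
lower bound adapts the data-processing argument of Hadar et
al.~\cite{Hadar19} for estimating a correlation from a short message.

% ==================================================================
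\section{System Model}
\label{sec:model}
% ==================================================================

\subsection{Hierarchy and information constraints}

The tree has root $r$ and leaves $1,\ldots,K$. Each internal node is a
\emph{selector} with at least two children, and $\Lambda(v)$ is the set of
leaves below $v$. The tree has depth at least two if some selector is not
the root. In round $t\le T$ the environment first fixes a loss vector
$\ell_t\in\{0,1\}^K$, where $1$ is a penalty. A request then descends from
the root, each selector on its way choosing a child, and ends at a leaf
$I_t$. The nodes it visits are \emph{active}.

A \emph{protocol} gives each selector a strategy subject to four
conditions.
\begin{description}
\item[C1] \emph{Response at the root.} The root observes $\ell_{t,I_t}$.
It does not observe the choices made below it.
\item[C2] \emph{Traffic only.} Every other selector observes only whether
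it is active.
\item[C3] \emph{Common knowledge.} All selectors know the tree, the horizon
and the round number. They remember their own observations and choices.
\item[C4] \emph{Key.} All selectors hold one uniformly random string
$W\in\{0,1\}^\kappa$. Each also has unlimited independent private coins.
\end{description}

\subsection{Environment and regret}

A \emph{reactive} environment chooses $\ell_t$ from $I_1,\ldots,I_{t-1}$
and its own coins. It knows the protocol, but not the key or the private
coins. An \emph{oblivious} environment fixes every $\ell_t$ in advance. Let
\[
\Reg=\sum_{t=1}^T\ell_{t,I_t}-\min_i\sum_{t=1}^T\ell_{t,i},\qquad
R^*(T,\kappa)=\inf_{\text{protocols}}\ \sup_{\text{reactive}}\ \E[\Reg].
\]
Throughout, $T\ge2$, and unmarked logarithms and entropies are natural.
For upper bounds the environment may be taken deterministic, by
conditioning on its coins. The horizon may also be padded with rounds of
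zero loss.

\begin{theorem}[Minimax regret]\label{thm:main}
Let the tree have depth at least two, let $\kappa\ge0$, and put
$\bar\kappa=\min\{T,\max\{\kappa,T^{2/3}\}\}$. Then
\[
\frac{c_0}{\log^{1/3}T}\cdot\frac{T}{\sqrt{\bar\kappa}}
\ \le\ R^*(T,\kappa)\ \le\
C_K\log^4T\cdot\frac{T}{\sqrt{\bar\kappa}},
\]
where $c_0>0$ is absolute and $C_K$ depends only on $K$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:keyless} for $\kappa\le T^{2/3}$.
Otherwise it is Theorem~\ref{thm:keyed}, using $\min\{\kappa,T\}$ key bits.
The lower bound is Theorem~\ref{thm:lower} for $\kappa\le T$. For
$\kappa>T$, note that a hierarchy as a whole is a $K$-armed bandit
algorithm. Every such algorithm has expected regret at least
$\frac1{20}\min\{\sqrt{KT},T\}$ against some oblivious binary
environment~\cite[Thm.~5.1]{Auer02}.
\end{proof}

% ==================================================================
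\section{The Multiscale Rule}
\label{sec:rule}
% ==================================================================

Consider $L=2^J$ epochs with loss estimates
$z_1,\ldots,z_L\in[0,\infty)^K$. A \emph{block} is an interval obtained
from $\{1,\ldots,L\}$ by halving zero or more times. A block $B$ with
$|B|\ge2$ has a first half $B^-$ and a second half $B^+$. Each $e<L$ is the
last epoch of $B^-$ for exactly one $B$. Write $z_B=\sum_{e\in B}z_e$.

\begin{definition}[Multiscale rule]\label{def:rule}
Fix $\lambda>0$ and let $\theta_B=\lambda(1+\log_2|B|)$. Give each block a
probability vector $w_B$. The top block has the uniform vector, and
\[
w_{B^-}=w_B,\qquad
w_{B^+,i}\ \propto\ w_{B,i}\exp(-z_{B^-,i}/\theta_B).
\]
The vector used in epoch $e$ is $w_e=w_{\{e\}}$.
\end{definition}

The vector $w_B$ depends only on the epochs before $B$. With a constant
$\theta_B$ the rule would be ordinary exponential weights. For $|B|\ge2$,
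measure the movement at $B$ by
\[
D_B=\KL(w_{B^+}\|w_B),\qquad G_B=\max_i\log(w_{B^+,i}/w_{B,i})\ge0.
\]
Sums over $B$ run over all blocks with $|B|\ge2$.

\begin{lemma}[Movement earns negative regret]\label{lem:rule}
For all nonnegative $z_1,\ldots,z_L$,
\begin{align}
\sum_e\langle w_e,z_e\rangle-\min_i\sum_ez_{e,i}
&\le(J+1)\lambda\log K+\frac1{2\lambda}\sum_{e,i}w_{e,i}z_{e,i}^2
-\lambda\sum_BD_B,\label{eq:rule}\\
\sum_BG_B&\le\frac{J}{\lambda K}\sum_{e,i}z_{e,i}.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Define the mix loss
\begin{equation}\label{eq:mix}
M_\theta(w,z)=-\theta\log\sum_iw_ie^{-z_i/\theta}
=\min_q\bigl\{\langle q,z\rangle+\theta\,\KL(q\|w)\bigr\}.
\end{equation}
The minimum is over probability vectors and is attained at
$q_i\propto w_ie^{-z_i/\theta}$. So $M_\theta$ is nonnegative and
nondecreasing in $\theta$. Put $M_B=M_{\theta_B}(w_B,z_B)$. The first
formula in~\eqref{eq:mix} gives
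\begin{equation}\label{eq:split}
M_B=M_{\theta_B}(w_B,z_{B^-})+M_{\theta_B}(w_{B^+},z_{B^+}).
\end{equation}
The second term is at least $M_{B^+}$. The first equals
$\langle w_{B^+},z_{B^-}\rangle+\theta_BD_B$. Since
$\theta_B=\theta_{B^-}+\lambda$, it is at least $M_{B^-}+\lambda D_B$.
Hence
\begin{equation}\label{eq:super}
M_B\ge M_{B^-}+M_{B^+}+\lambda D_B.
\end{equation}
Summing over blocks gives
$M_{\mathrm{top}}\ge\sum_eM_{\{e\}}+\lambda\sum_BD_B$. A vertex $q$
in~\eqref{eq:mix} gives
$M_{\mathrm{top}}\le\min_i\sum_ez_{e,i}+(J+1)\lambda\log K$. The bounds
$e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log y\le y-1$ give
$M_{\{e\}}\ge\langle w_e,z_e\rangle-\sum_iw_{e,i}z_{e,i}^2/(2\lambda)$.
This proves~\eqref{eq:rule}.

Since $z\ge0$, Definition~\ref{def:rule} and~\eqref{eq:split} give
$G_B\le M_{\theta_B}(w_B,z_{B^-})/\theta_B\le M_B/\lambda$.
By~\eqref{eq:super}, the $M_B$ of any one block length sum to at most
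$M_{\mathrm{top}}$. The uniform $q$ gives
$M_{\mathrm{top}}\le\sum_{e,i}z_{e,i}/K$. There are $J$ lengths, which
proves~\eqref{eq:growth}.
\end{proof}

The estimates will be of the following standard form.

\begin{lemma}[Implicit exploration~\cite{Neu15}]\label{lem:ix}
Let $(\mathcal F_t)$ be a filtration and $\gamma>0$. Let
$\ell_{t,i}\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable. Let
$\chi_{t,i}\in\{0,1\}$ be $\mathcal F_t$-measurable, with
$\E[\chi_{t,i}\mid\mathcal F_{t-1}]=p_{t,i}$. Over any finite horizon,
\[
\E\max_{i\le K}\sum_t
\Bigl(\frac{\ell_{t,i}\chi_{t,i}}{p_{t,i}+\gamma}-\ell_{t,i}\Bigr)
\le\frac{\log K}{\gamma}.
\]
\end{lemma}

\begin{proof}
For $p>0$, $e^{\gamma/(p+\gamma)}\le1+\gamma/p$. So
$\exp(\gamma\ell\chi/(p+\gamma))$ has conditional mean at most
$1+\gamma\ell\le e^{\gamma\ell}$, also when $p=0$. The $i$th sum $S_i$
therefore has $\E e^{\gamma S_i}\le1$. Jensen's inequality gives
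$\gamma\E\max_iS_i\le\log\sum_i\E e^{\gamma S_i}\le\log K$.
\end{proof}

% ==================================================================
\section{The Keyed Protocol}
\label{sec:keyed}
% ==================================================================

\begin{theorem}[Regret with a key]\label{thm:keyed}
There is an absolute constant $C$ such that, for every tree with $K$ leaves
and every $1\le\kappa\le T$,
\[
R^*(T,\kappa)\le C\,T\sqrt{\frac{K\log K}{\kappa}}\,\log^4T.
\]
\end{theorem}

The proof occupies this section. The selectors share a secret plan that
gives each leaf a number of tickets in each future epoch. When the weights
move, the root inspects the plan and usually keeps it. Its test is chosen
so that a kept plan has the new distribution from the environment's point
of view. Only a rejected plan costs a message.

\subsection{Changing a plan in silence}

\begin{lemma}[Refresh coupling]\label{lem:refresh}
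Let $\alpha,\beta>0$ and $m\ge1$. Let $P$ and $P'$ be the laws of $h$
independent Poisson variables with means $\alpha/h$ and $\beta/h$
respectively. Put
\[
g=\log(\beta/\alpha),\qquad d=\beta g-\beta+\alpha,\qquad
\rho=\min\{1,\ 4\sqrt{md}+mg_+\}.
\]
There is a random triple $(X,X',Z)$ with the following properties.
\emph{(a)} $X\sim P$ and $(X',Z)\sim P'\otimes\Ber(\rho)$.
\emph{(b)} Given $Z=1$, $X'$ is independent of $X$.
\emph{(c)} $\Pr(Z=0,\ X'\ne X)\le e^{-m}$.
\end{lemma}

\begin{proof}
If $\rho=1$ take $X$ and $X'$ independent. Otherwise $d<1$ and $g<1$, so
$d=\beta(e^{-g}-1+g)\ge\beta g^2/3$. A vector $x$ with sum $s$ has
$\log(P'(x)/P(x))=d+(s-\beta)g$. Under $P'$ the sum is $\Poi(\beta)$. By
the standard Poisson tail bounds, each of the events
$s>\beta+\sqrt{2\beta m}+m$ and $s<\beta-\sqrt{2\beta m}$ has probability
at most $e^{-m}$. Use the first if $g\ge0$ and the second if $g<0$. Outside
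that event,
\[
\log(P'(x)/P(x))\le d+\sqrt{6md}+mg_+\le\rho,
\]
and so $(1-\rho)P'(x)\le P(x)$. Thus $\nu=\min\{P,(1-\rho)P'\}$ has mass at
least $1-\rho-e^{-m}$.

With probability $\nu(x)$ set $(X,X',Z)=(x,x,0)$. On the remaining event
draw $X$ from the normalised remainder of $P$, and independently draw
$(X',Z)$ from the normalised remainder of $P'\otimes\Ber(\rho)$. Then (a)
and (b) hold. The part of $\{Z=0\}$ not covered by $\nu$ has probability at
most $e^{-m}$, which gives (c).
\end{proof}

\subsection{Definition}

Set
\[
m=\lceil8\log_2T\rceil,\quad c=48m^2+m,\quad
n=\Bigl\lceil\frac{c^2m^2KT}{\kappa}\Bigr\rceil,\quad
\pi=\frac Kn,\quad\lambda=\sqrt{\frac{Tn}{\log K}}.
\]
Assume that $T$ exceeds an absolute constant and that $2n\le T$. Otherwise
the claimed bound exceeds $T$ for a suitable $C$. Then $K\le T$ and
$n\ge c^2m^2K$. Let $L=2^J$ be the least power of two with $2Ln\ge T$, so
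that $Ln\le T$. Pad the horizon to $2L$ epochs of $n$ rounds.

The odd epochs form one \emph{lane} and the even epochs another. Each lane
numbers its epochs $1,\ldots,L$ and runs its own copy of
Definition~\ref{def:rule} at the root. The first $cK$ rounds of every epoch
are cut into $K$ \emph{windows} of length $c$, one per leaf. The first
$48m^2$ rounds of a window are its \emph{call}. Each selector has a fixed
\emph{heavy child}, one with the most leaves below it.

For now let the key supply as many independent shared random variables as
needed. Lemma~\ref{lem:key} reduces it to $\kappa$ bits.

\begin{definition}[Keyed protocol]\label{def:keyed}
In each lane:
\begin{enumerate}
\item \emph{Plan.} At the start, the key gives leaf $i$ a number
$N_{e,i}\sim\Poi(mn/K)$ of \emph{tickets} for each epoch $e$. Each selector
keeps the counts of the leaves below it.

\item \emph{Marking.} In epoch $e$ the key \emph{audits} each round
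independently with probability $\pi$. A round is \emph{marked} if it is
audited or lies in a window. The key places each ticket of the epoch
independently, with probability $1/n$ on each marked round and otherwise in
a \emph{pool}. It gives each ticket outside the pool a uniform priority in
$[0,1]$.

\item \emph{Routing.} In a marked round, an active selector $v$ routes
towards the ticket of highest priority among those of $\Lambda(v)$ on that
round. In an unmarked round it draws a child $u$ with private coins. The
weight of $u$ is the number of pool tickets of $\Lambda(u)$, less the
number of earlier unmarked rounds of the epoch in which $v$ chose $u$. A
selector with no ticket available takes its heavy child.

\item \emph{Estimation.} Let $\mathcal O_e$ be the \emph{ordinary} rounds
of epoch $e$, those not in a window that carries a message. In a marked
ordinary round the root can compute $I_t$. After the epoch it sets
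\[
z_{e,i}=\sum_{t\in\mathcal O_e}
\frac{\ell_{t,i}\,\ind[t\text{ is audited},\ I_t=i]}{\pi w_{e,i}+1/\lambda}.
\]

\item \emph{Refresh.} If $e<L$, let $B$ be the block whose first half ends
at $e$, and let $h=|B^+|$. For each leaf $i$ the root applies
Lemma~\ref{lem:refresh} with
\[
X=(N_{f,i})_{f\in B^+},\qquad\alpha=mnh\,w_{B,i},\qquad
\beta=mnh\,w_{B^+,i}.
\]
It privately draws $Z$ from its conditional law given $X$. If $Z=0$,
nothing happens. If $Z=1$, it privately draws $S\sim\Poi(\beta)$ and sends
$S$ in window $i$ of the next epoch, which belongs to the other lane. The
key scatters $S$ tickets independently and uniformly over the epochs of
$B^+$. These replace $X$ at the root and at each selector that receives
$S$.

\item \emph{Signalling.} The key supplies fair bits $b_1,\ldots,b_c$ for
each window. To send $S$ in window $i$, the root forms a word $u$ of
$48m^2$ zeros followed by the last $m$ binary digits of $S$. In round $s$
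of the window it routes towards $i$ if $b_s\oplus u_s=1$, and to a fixed
other child if not.

A non-root selector above $i$ \emph{locks} after its $m$th active round in
the call if $b_s=1$ in all those $m$ rounds. Until the window ends, it then
routes towards $i$ in place of step~3. It reads $S$ from its activity in
the last $m$ rounds.
\end{enumerate}
\end{definition}

\subsection{The ideal run}

The \emph{ideal run} follows Definition~\ref{def:keyed} with three repairs.
\begin{description}
\item[R1] Each refresh generates the whole triple $(X,X',Z)$. When $Z=1$,
$X'$ is the scattered vector of step~5, which has the law required by
Lemma~\ref{lem:refresh}. In either case $X'$ is installed at every selector
above $i$, whatever the window delivers.
\item[R2] No selector locks in a window that carries no message.
\item[R3] If the root has no ticket available in an ordinary round, the
leaf is drawn afresh from $w_e$ and made known to the root.
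\end{description}
The actual and ideal runs can be coupled to agree until a repair is needed.

The \emph{history} is the list of all leaves, audit indicators of past
rounds and refresh bits $Z$ so far. It determines the current loss vector,
the weights and the windows that carry messages. The \emph{forecast} for an
unplayed epoch $f$ is $w_B$, where $B$ is the smallest block that contains
both $f$ and the first unplayed epoch of its lane. When the lane completes
the first half of a block $B$, the forecast changes from $w_B$ to $w_{B^+}$
on $B^+$, and nowhere else. When epoch $e$ begins, its forecast is $w_e$.

\begin{lemma}[The plan stays secret]\label{lem:secret}
In the ideal run, condition on the history at the start of an epoch $e$.
\emph{(a)} The counts of all unplayed epochs of both lanes are independent
Poisson variables, with means $mn$ times the forecasts.
\emph{(b)} Over the ordinary rounds of epoch $e$, the pairs (audit
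indicator, leaf) are independent with law $\Ber(\pi)\otimes w_e$. They are
independent of the pairs of its other rounds.
\emph{(c)} Given also the play of epoch $e$, each refresh that follows it
has $Z=1$ with the probability $\rho$ of Lemma~\ref{lem:refresh}.
\end{lemma}

\begin{proof}
Part~(a) holds at the start. Assume it for the present epoch, and condition
also on the audited set. By Poisson splitting, the marked rounds and the
pool receive independent sets of tickets. On a marked round the leaves have
independent $\Poi(mw_{e,i})$ counts. Given the size of any of these sets,
its tickets are independent draws from $w_e$.

In an ordinary marked round the request reaches the ticket of highest
priority, whose leaf has law $w_e$. In an unmarked round the selection
probabilities along a path telescope. So these rounds draw from the pool
uniformly without replacement, and their leaves are independent with law
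$w_e$. Repair R3 covers an empty round or an exhausted pool. The leaves of
the non-ordinary rounds depend only on the tickets of those rounds and on
the words $b\oplus u$. The resulting law of the leaves does not depend on
the audited set. This proves (b).

The play of the epoch depends on later counts only through the words
$b\oplus u$. These are uniform whatever $u$ is. The last $m$ bits of $b$
affect routing in no other way. So the new leaves and audit indicators are
independent of all later counts, and each refresh starts from $X\sim P$.
Lemma~\ref{lem:refresh}(a) now gives (c), and shows that $X'\sim P'$ given
$Z$. Different leaves use disjoint counts and independent draws. Hence (a)
holds at the start of the next epoch.
\end{proof}

\begin{lemma}[Repairs are rare]\label{lem:repairs}
The ideal run needs a repair with probability at most $1/T$.
\end{lemma}

\begin{proof}
\emph{Delivery.} Suppose window $i$ of epoch $e$ carries a message. Let
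$v_1,\ldots,v_d$ be the non-root selectors above $i$, from the top down.
During the call they are active only when $b_s=1$, so each locks once it
has been active $m$ times. Put
$\sigma_a=m\sum_{j\in\Lambda(v_a)}w_{e,j}$, which is nonincreasing in $a$
and lies in $[0,m]$. Cut the path between $v_a$ and $v_{a+1}$ if $v_{a+1}$
is not the heavy child, or if
$\lfloor2\sigma_a\rfloor\ne\lfloor2\sigma_{a+1}\rfloor$. A child that is
not heavy has at most half of its parent's leaves. So there are at most
$\log_2K+2m$ cuts and at most $3m$ groups.

Assign to the groups, in order, consecutive stretches of $16m$ rounds of
the call. For a group $v_a,\ldots,v_{a'}$, call a round $s$ of its stretch
\emph{clear} if $b_s=1$ and no ticket of
$\Lambda(v_a)\setminus\Lambda(v_{a'})$ lies on it. Since
$\sigma_a-\sigma_{a'}<1/2$, rounds are clear independently with probability
at least $e^{-1/2}/2>1/4$. By the Chernoff bound, fewer than $m$ are clear
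with probability at most $e^{-m}$.

If the earlier groups have locked, the request of a clear round reaches
$v_a$. Each of $v_a,\ldots,v_{a'-1}$ is then locked, or follows a ticket
below $v_{a'}$, or takes its heavy child. In every case the request
continues to $v_{a'}$. So $m$ clear rounds lock the whole group. Except
with probability $3me^{-m}$, the whole path locks during the call and then
reads the digits exactly.

\emph{The other repairs.} A refresh has $Z=0$ and $X'\ne X$ with
probability at most $e^{-m}$. Since $\beta\le mT$, Markov's inequality
gives $S\ge2^m$ with probability at most $mT2^{-m}$. In a window with no
message the ideal traffic is independent of $b$, so a given selector meets
the locking condition with probability at most $2^{-m}$. The pool size is
distributed as a sum of independent $\Poi(m)$ variables, one per unmarked
round. So R3 is needed with probability at most $ne^{-m}$ per epoch.

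There are at most $T$ each of windows, refreshes and selectors, and at most
$2T$ rounds. Since $2^{-m}\le T^{-8}$, a union bound completes the proof.
\end{proof}

\subsection{The signals pay for themselves}

\begin{lemma}[Ideal regret]\label{lem:ideal}
The ideal run has $\E[\Reg]\le8(J+1)\sqrt{Tn\log K}$.
\end{lemma}

\begin{proof}
Charge the $c$ rounds of each message to the lane whose refresh caused it.
The regret is then at most the sum over the two lanes of
\begin{equation}\label{eq:lane}
\sum_e\sum_{t\in\mathcal O_e}\ell_{t,I_t}
-\min_i\sum_{t\text{ in the lane}}\ell_{t,i}
+c\cdot\#\{\text{refreshes of the lane with }Z=1\}.
\end{equation}

\emph{Learning.} By Lemma~\ref{lem:secret}(b), an ordinary round is audited
and ends at $i$ with probability $\pi w_{e,i}$ given the past. Its expected
loss exceeds its expected contribution to $\langle w_e,z_e\rangle$ by
\[
\sum_iw_{e,i}\ell_{t,i}\frac{1/\lambda}{\pi w_{e,i}+1/\lambda}
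\le\frac K{\pi\lambda}=\frac n\lambda.
\]
Also, given the history at the start of epoch $e$, the variable
$\pi w_{e,i}z_{e,i}$ is dominated by a $\mathrm{Bin}(n,\pi w_{e,i})$
variable. Hence $\E z_{e,i}\le n$ and
$\E\sum_iw_{e,i}z_{e,i}^2\le nK/\pi+n^2=2n^2$. Apply~\eqref{eq:rule}, and
Lemma~\ref{lem:ix} with $\gamma=1/\lambda$ and $\chi=p=0$ in non-ordinary
rounds. Since $Ln\le T$, the first two terms of~\eqref{eq:lane} together
have expectation at most
\begin{equation}\label{eq:learn}
(J+2)\lambda\log K+\frac{2Tn}\lambda-\lambda\,\E\sum_BD_B.
\end{equation}

\emph{Signalling.} At block $B$, the quantities of Lemma~\ref{lem:refresh}
for the $K$ leaves satisfy $\sum_id_i=mnhD_B$ and $g_i\le G_B$. The
Cauchy--Schwarz inequality, $c^2m^2K\le n$ and $2\sqrt{xy}\le x+y$ give
\[
c\sum_i\rho_i\le4cm\sqrt{KnhD_B}+cmKG_B
\le\lambda D_B+\frac{4n^2h}\lambda+nG_B.
\]
The values of $h$ sum to $JL/2$, and~\eqref{eq:growth} gives
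$\E\sum_BG_B\le JT/\lambda$. By Lemma~\ref{lem:secret}(c), the last term
of~\eqref{eq:lane} has expectation at most
\begin{equation}\label{eq:signal}
\lambda\,\E\sum_BD_B+\frac{3JTn}\lambda.
\end{equation}
The movement terms in~\eqref{eq:learn} and~\eqref{eq:signal} cancel. What
remains is $4(J+1)\sqrt{Tn\log K}$ per lane.
\end{proof}

\begin{remark}[Why the step depends on the scale]
A sustained trend in the losses moves the weights far and forces many
messages. The rule follows a short trend with a larger step than a long
one, and so it profits from exactly those trends. The profit is linear in
$D_B$, while the main cost of the messages grows as $\sqrt{D_B}$.
\end{remark}

\subsection{Key length}

\begin{lemma}[A key of $\kappa$ bits suffices]\label{lem:key}
Definition~\ref{def:keyed} can be implemented with $\kappa$ key bits so
that, against every environment, the law of the leaf sequence is within
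total variation $2/T$ of its law in the ideal run.
\end{lemma}

\begin{proof}
\emph{Counting.} Produce each shared variable from its own entry in a table
of independent uniform variables on $[0,1]$, by inverting its distribution
function. For each epoch and leaf, one entry gives the initial count. At
most $J$ entries serve refreshes, since $S$ can be scattered by one
binomial draw per epoch. One entry gives the number of tickets outside the
pool, and each such ticket takes two more for its round and priority. The
audited set is generated from its gaps, with one entry per audited round
and one more. The windows take $cK$ entries per epoch.

A binomial or Poisson variable with mean at most $x/6$ exceeds $x$ with
probability at most $2^{-x}$. So, except with probability $2^{1-m}$, an
epoch of the ideal run has at most $cK$ audited rounds and at most $12mcK$
tickets outside the pool. It then uses at most $30mcK$ entries. Until a
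repair is needed, all selectors hold consistent counts and use each entry
in the same way. Outside these exceptional events the run therefore reads
at most
\[
Q=60mcKL\le\frac{60\kappa}{cm}
\]
distinct entries. An entry is addressed by its purpose, epoch, leaf and an
index at most $T$. There are fewer than $2^{2m}$ such addresses.

\emph{Rounding.} By Markov's inequality, all initial counts are below $2^m$
except with probability $2mT2^{-m}$. Each entry read is then compared with
at most $2^m$ numbers fixed before it is read. These are jump points of a
distribution function, or earlier priorities. Truncating every entry to
$2m$ bits changes some comparison with probability at most
$Q\,2^m\,2^{1-2m}\le2T2^{-m}$.

\emph{Compression.} Let the key be a uniform polynomial of degree less than
$Q$ over the field with $2^{2m}$ elements. It has
$2mQ\le120\kappa/c\le\kappa$ bits. Let each entry be the value of the
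polynomial at its address. Given the values at fewer than $Q$ points, the
value at any other point is uniform. So the first $Q$ distinct entries read
have the same law as in the truncated table, although their addresses are
chosen adaptively.

Complete the strategies arbitrarily on the exceptional events. With
Lemma~\ref{lem:repairs}, these have total probability at most $2/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keyed}]
Since $|\Reg|\le T$, Lemmas~\ref{lem:ideal} and~\ref{lem:key} give
$\E[\Reg]\le8(J+1)\sqrt{Tn\log K}+4$. Here $J\le\log_2T$ and
$n=O(KT\log^6T/\kappa)$.
\end{proof}

% ==================================================================
\section{Hierarchies Without a Key}
\label{sec:keyless}
% ==================================================================

Messages need no key if their rounds are fixed in advance. Give each
non-root selector $v$ a slot of $s$ rounds, parents before children. In the
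slot all requests are routed to the parent of $v$, which selects $v$ to
send a one and another child to send a zero. Such a \emph{sweep} gives
every non-root selector $s$ bits from its parent in at most $sK$ rounds.

\begin{corollary}[Oblivious environments]\label{cor:oblivious}
Every tree has a protocol with $\kappa=0$ whose expected regret is
$O(\sqrt{KT\log K}\,\log^4T)$ against every oblivious environment.
\end{corollary}

\begin{proof}
Assume $K\le T$, as the bound is otherwise trivial. Take the protocol of
Theorem~\ref{thm:keyed} with $\kappa=T$, and draw a list of $2T^2$
independent keys. Fix a loss sequence. By Hoeffding's inequality, the
expected regret averaged over the list exceeds its mean by more than
$\sqrt{KT}$ with probability at most $e^{-KT}$. There are $2^{KT}$
sequences, so one list works for all of them. Make it part of the protocol.
The root privately picks a uniform index into the list and announces it in
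one sweep, at cost $O(K\log T)$.
\end{proof}

A reactive environment would read the index from the traffic. Against it,
the next protocol reports a few responses and lets each selector learn for
itself.

\begin{theorem}[Regret with no key]\label{thm:keyless}
For every tree with $K$ leaves, $R^*(T,0)=O(K^2T^{2/3}\log T)$.
\end{theorem}

\begin{proof}
Let $n=\lceil T^{1/3}\rceil$, $L=\lceil T/n\rceil$ and $\gamma=L^{-1/2}$.
Assume $100\gamma K^2\le1$, since otherwise $T=O(K^2T^{2/3})$. Let
$d_u\le2K$ be the number of proper descendants of node $u$, and $k_v$ the
number of children of selector $v$.

\emph{Protocol.} Each of $L$ epochs has $n$ playing rounds and then a
sweep. In the playing rounds a selector draws child $u$ with a fixed
probability $q_u$. Let $p_u$ be the resulting probability that $u$ is
active. After the playing rounds the root picks one of them, $\tau$,
uniformly. Let $\ell$ be the loss it saw in round $\tau$, and let $\chi_u$
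indicate that $u$ was then active. Put
\[
y_u=\frac{\ell\chi_u-5\gamma d_u}{p_u+\gamma}.
\]
Among siblings, $q_u$ is proportional to $\exp(-\gamma\sum y_u)$, with the
sum over earlier epochs. The sweep tells each selector $\tau$, $\ell$ and
the choices of its proper ancestors that were active in round $\tau$. Those
choices form a path named by its last node, so $O(\log T)$ bits suffice.
From them each selector can compute its ancestors' probabilities and its
own.

\emph{One selector.} Fix $v$, let $u$ range over its children, and put
$Y_v=\sum_u\chi_u/((p_v+\gamma)(p_u+\gamma))$. From $p_u=p_vq_u$,
\[
0\le\frac1{p_v+\gamma}-\frac{q_u}{p_u+\gamma}
\le\frac\gamma{(p_v+\gamma)(p_u+\gamma)}.
\]
With $d_v=k_v+\sum_ud_u$ and $25\gamma d_u^2\le1$, this gives
\[
\sum_uq_uy_u\ge y_v+\frac{5\gamma k_v}{p_v+\gamma}-\gamma Y_v,\qquad
\sum_uq_uy_u^2\le Y_v+\frac{k_v}{p_v+\gamma}.
\]
Since $\gamma y_u\ge-1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$, the usual
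exponential-weights bound holds. For every child $u^*$,
\[
\sum_e\sum_uq_uy_u\le\sum_ey_{u^*}+\frac{\log k_v}\gamma
+\gamma\sum_e\sum_uq_uy_u^2.
\]
Together these give
\begin{equation}\label{eq:node}
\sum_ey_v\le\sum_ey_{u^*}+\frac{\log k_v}\gamma+\Xi_v,\qquad
\Xi_v=2\gamma\sum_e\Bigl(Y_v-\frac{2k_v}{p_v+\gamma}\Bigr).
\end{equation}

\emph{The whole tree.} Condition on $\tau$ and on the play before round
$\tau$. Then $\ell_\tau$ is fixed and $\chi_u$ has mean $p_u$, so $Y_v$ has
mean at most $k_v/(p_v+\gamma)$. Since $\gamma^2Y_v\le1$ and $e^x\le1+2x$
on $[0,1]$, it follows that $\E e^{\gamma\Xi_v/2}\le1$. Hence
$\E(\Xi_v)_+\le2/\gamma$.

Chain~\eqref{eq:node} from the root to any leaf. At the root,
$y_r\ge\ell-11\gamma K$. At the leaves Lemma~\ref{lem:ix} applies. There
are fewer than $K$ selectors, and $\sum_v\log k_v\le K$. Therefore
\[
\E\max_i\sum_e(\ell_{\tau,I_\tau}-\ell_{\tau,i})
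\le11\gamma KL+4K/\gamma=15K\sqrt L.
\]
Given the playing rounds of an epoch, the mean of
$\ell_{\tau,I_\tau}-\ell_{\tau,i}\in[-1,1]$ is its average over those
rounds. By Hoeffding's lemma, replacing each term by that average adds at
most $\sqrt{2L\log K}$ to the expected maximum. The playing rounds thus
contribute regret $O(nK\sqrt L)$ and the sweeps $O(LK\log T)$. Both are
$O(KT^{2/3}\log T)$.
\end{proof}

% ==================================================================
\section{The Lower Bound}
\label{sec:lower}
% ==================================================================

The environment makes one leaf slightly better than the others in its
subtree. It then shifts all the losses of that subtree by a common amount,
which cancels the advantage that it predicts the root will see. The root
can learn only from errors in this prediction, and the key length bounds
those errors. The subtree can learn only from withheld requests, and those
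are costly.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that a child $v$ of the root has $k\ge2$ leaves below it. Then
\[
R^*(T,\kappa)\ge\frac1{1600}\min\Bigl\{T\sqrt{\frac k\kappa},\
\frac{T^{2/3}}{\log^{1/3}(eT)}\Bigr\},
\]
where the first term is infinite for $\kappa=0$.
\end{theorem}

\begin{proof}
Fix a protocol. Let $R_0=T^{2/3}/\log^{1/3}(eT)$ and
$\epsilon=\frac1{100}\min\{\sqrt{k/\kappa},R_0/T\}$. The claim is that some
environment forces expected regret at least $\epsilon T/16$.

\emph{Notation.} In every environment below, the leaves outside
$\Lambda(v)$ always have loss $1$. Let $A_t$ indicate that $v$ is active.
If $A_t=1$, put $X_t=I_t$ and $\xi_t=1-2\ell_{t,I_t}$. If $A_t=0$, put
$X_t=0$ and let $\xi_t$ be an independent fair sign. Note that $X_t$
determines $A_t$.

The root determines $A_t$ from its coins and $(W,A_{<t},\xi_{<t})$. The
subtree of $v$ determines its leaf from its own coins and $(W,X_{<t})$. The
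two sets of coins are independent. Integrating them out gives two kernels
that do not depend on the environment. They are a law
$a_t(\cdot\mid W,A_{<t},\xi_{<t})$ for $A_t$, and a law
$g^W_t=g_t(\cdot\mid W,X_{<t})$ on $\Lambda(v)$. Define them arbitrarily on
impossible arguments. Each law of $(W,X,\xi)$ used below has the form
\begin{equation}\label{eq:law}
2^{-\kappa}\prod_ta_t(A_t\mid W,A_{<t},\xi_{<t})
\prod_{t:A_t=1}g_t^W(X_t)\prod_t\frac{1+\beta_t\xi_t}2,
\end{equation}
where $\beta_t$ is the conditional mean of $\xi_t$.

\emph{The null environment.} Let the losses in $\Lambda(v)$ be independent
fair bits. This gives the law $P_0$, with $\beta_t=0$. Let $N$ count the
rounds with $A_t=0$. The expected regret is at least $\E_0N/2$, so the
claim holds unless $\E_0N\le2R_0$. Assume the latter. Comparing $A$ with
independent bits that vanish with probability $1/(T+1)$ bounds its entropy
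under $P_0$:
\begin{equation}\label{eq:entropy}
H(A)\le\E_0N\log T+T\log(1+1/T)\le2R_0\log(eT)=2T^2/R_0^2.
\end{equation}

\emph{The alternatives.} For each possible key $w$ let
$\Pi_t(w)=\prod_{s\le t:A_s=1}g_s^w(X_s)$, and put
\[
\bar g_t=\frac{\sum_w\Pi_{t-1}(w)\,g_t^w}{\sum_w\Pi_{t-1}(w)}.
\]
This is a function of $X_{<t}$, so a reactive environment can compute it.
For $j\in\Lambda(v)$, environment $j$ draws independent losses with means
\[
\tfrac12-\epsilon\bigl(\ind[i=j]-\bar g_t(j)\bigr),\qquad i\in\Lambda(v).
\]
Its law $P_j$ has $\beta_t=2\epsilon A_t(\ind[X_t=j]-\bar g_t(j))$. In
every round, the mean loss of leaf $j$ is at least $\epsilon$ below that of
every other leaf. If $T_j$ counts the rounds with $X_t=j$, the expected
regret is therefore at least $\epsilon\,\E_j[T-T_j]$.

\emph{Choosing $j$.} The predictions telescope:
\[
\prod_{t:A_t=1}\bar g_t(X_t)=2^{-\kappa}\sum_w\Pi_T(w)\ge2^{-\kappa}\Pi_T(W).
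\]
Taking logarithms and expectations gives
$\E_0\sum_tA_t\KL(g_t^W\|\bar g_t)\le\kappa$. Let
$\Gamma_j=\sum_tA_t(g_t^W(j)-\bar g_t(j))^2$. Probability vectors satisfy
$\|p-q\|_2^2\le\|p-q\|_1^2/2\le\KL(p\|q)$, so
$\sum_j\E_0\Gamma_j\le\kappa$. On average over $j$, the event
$\Gamma_j>4\kappa/k$ thus has probability at most $1/4$. At most one $j$
has $T_j>T/2$, and $k\ge2$. Hence for some $j$, now fixed, the event
\[
\mathcal E=\{T_j\le T/2,\ \Gamma_j\le4\kappa/k\}
\]
has $P_0(\mathcal E)\ge1/4$. It depends only on $(W,X)$. It remains to
carry this probability over to $P_j$. The intermediate law is $Q$, given
by~\eqref{eq:law} with $\beta_t=\beta_t^Q(X_t)$, where
$\beta^Q_t(x)=2\epsilon A_t(\ind[x=j]-g_t^W(j))$.

\emph{From $P_0$ to $Q$: what the traffic reveals.} Since
$\sum_xg_t^W(x)\beta_t^Q(x)=0$, formula~\eqref{eq:law} shows that $Q$ can
be sampled in two stages. First draw $(W,A,\xi)$ exactly as under $P_0$,
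where $\xi$ is uniform and independent of $W$. Then, for each $t$ with
$A_t=1$ in turn, draw $X_t$ from $g_t^W(x)(1+\beta_t^Q(x)\xi_t)$. Under
$P_0$ the second stage uses $g_t^W$.

Let $\mu_t=\E_Q[\xi_t\mid W,A,X_{<t}]$, where $A$ is the whole sequence.
Given $(W,A,X_{<t})$ with $A_t=1$, the law of $X_t$ under $Q$ is
$g_t^W(x)(1+\beta_t^Q(x)\mu_t)$. Its $\chi^2$ divergence from $g_t^W$ is
$4\epsilon^2g_t^W(j)(1-g_t^W(j))\mu_t^2\le\epsilon^2\mu_t^2$. By the chain
rule, the laws of $(W,X)$ satisfy
\[
\KL(Q^{W,X}\|P_0^{W,X})\le\epsilon^2\sum_t\E_Q\mu_t^2.
\]
In the two-stage sampling, $X_{<t}$ is independent of $\xi_t$ given
$(W,A,\xi_{<t})$. A sign with mean $\mu$ has entropy at most
$\log2-\mu^2/2$. With Jensen's inequality these facts give
\[
\sum_t\E_Q\mu_t^2
\le\sum_t\E_Q\bigl[\E_Q[\xi_t\mid W,A,\xi_{<t}]^2\bigr]
\le2\bigl(T\log2-H(\xi\mid W,A)\bigr)\le2H(A).
\]
Pinsker's inequality and~\eqref{eq:entropy} now give
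$|Q(\mathcal E)-P_0(\mathcal E)|\le\epsilon\sqrt{H(A)}\le0.02$.

\emph{From $Q$ to $P_j$: what the key reveals.} Let $\widetilde P$ be the
law~\eqref{eq:law} that uses the $\beta_t$ of $P_j$ while the partial sum
of $\Gamma_j$ through round $t$ is at most $4\kappa/k$, and the $\beta_t$
of $Q$ afterwards. Then $\widetilde P(\mathcal E)=P_j(\mathcal E)$. The
divergence between signs with means $x,y\in[-1/2,1/2]$ is at most
$2(x-y)^2$. The chain rule gives
$\KL(Q\|\widetilde P)\le8\epsilon^2\cdot4\kappa/k$. Hence
$|Q(\mathcal E)-P_j(\mathcal E)|\le4\epsilon\sqrt{\kappa/k}\le0.04$.

Thus $P_j(\mathcal E)\ge1/8$, and environment $j$ forces expected regret at
least $\epsilon T/16$.
\end{proof}

\begin{remark}[Dependence on $K$]\label{rem:K}
At $\kappa=T\ge K$, Theorem~\ref{thm:keyed} matches the bandit lower bound
of~\cite{Auer02} on every tree, up to logarithmic factors. If a selector
child of the root has a constant fraction of the leaves below it, the
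theorem also matches Theorem~\ref{thm:lower} in $K$, $T$ and $\kappa$ for
$KT^{2/3}\le\kappa\le T$, again up to logarithmic factors.
\end{remark}

% ==================================================================
\section{Discussion}
\label{sec:discussion}
% ==================================================================

\subsection{What the key does}
The key has two jobs, one for each obstacle of Section~\ref{sec:intro}. It
creates rounds whose leaf is known to the root and unpredictable to the
environment, which lets the root assign credit. It also hides the plan, so
that silence can change its law, which removes the lag. The lower bound
uses only the first job. Theorem~\ref{thm:keyed} shows that the second can
be done within the same budget, up to logarithmic factors.

\subsection{Open problems}
The joint dependence on $K$ and on the shape of the tree is open outside
the cases of Remark~\ref{rem:K}. If the root observes the leaf, the upper
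bounds remain valid but the proof of Theorem~\ref{thm:lower} fails, and the
key length needed for square-root regret is unknown. The environment of
that theorem sums over all keys. Against a computationally bounded
environment a short pseudorandom key is the natural candidate, but that
case is not analysed here.

\subsection{Scope}
The comparator is the best fixed leaf on the losses that occurred. It does
not account for how the environment would have reacted to different play.
Private contexts, faulty selectors, lost requests and clock errors are
outside the model.

% ==================================================================
\section{Conclusion}
\label{sec:conclusion}
% ==================================================================

Cooperating selectors with a common clock can learn against a reactive
environment with no feedback below the root. On a fixed tree of depth at
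least two, their best regret is set by the length of their shared secret.
Up to logarithmic factors, the first $T^{2/3}$ bits buy nothing, further
bits lower the regret as $T/\sqrt\kappa$, and one bit per round reaches the
centralised rate.

\begin{thebibliography}{99}
\small
\bibitem{TR81} M.~A.~L. Thathachar and K.~R. Ramakrishnan. A hierarchical
system of learning automata. \emph{IEEE Trans. Syst., Man, Cybern.}, 11(3),
1981.
\bibitem{TP95} M.~A.~L. Thathachar and V.~V. Phansalkar. Convergence of
teams and hierarchies of learning automata in connectionist systems.
\emph{IEEE Trans. Syst., Man, Cybern.}, 25(11), 1995.
\bibitem{Armstrong26} J. Armstrong. Hierarchical learning automata without
a shared reinforcement signal: Recovering the environment response from
action-probability changes. arXiv:2605.00921, 2026.
\bibitem{Chen20} L. Chen, Q. Yu, H. Lawrence and A. Karbasi. Minimax regret
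of switching-constrained online convex optimization: No phase transition.
In \emph{NeurIPS}, 2020.
\bibitem{Hou24} I-H. Hou. Distributed no-regret learning for multi-stage
systems with end-to-end bandit feedback. In \emph{MobiHoc}, 2024.
\bibitem{Agarwal17} A. Agarwal, H. Luo, B. Neyshabur and R.~E. Schapire.
Corralling a band of bandit algorithms. In \emph{COLT}, 2017.
\bibitem{Bubeck20} S. Bubeck, Y. Li, Y. Peres and M. Sellke. Non-stochastic
multi-player multi-armed bandits: Optimal rate with collision information,
sublinear without. In \emph{COLT}, 2020.
\bibitem{Gan26} C. Gan. Square-root regret for adversarial multiplayer
bandits without collision information or shared randomness.
arXiv:2610.05688, 2026.
\bibitem{Newman91} I. Newman. Private vs.\ common random bits in
communication complexity. \emph{Inform. Process. Lett.}, 39(2), 1991.
\bibitem{KV05} A. Kalai and S. Vempala. Efficient algorithms for online
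decision problems. \emph{J. Comput. Syst. Sci.}, 71(3), 2005.
\bibitem{Geulen10} S. Geulen, B. V\"ocking and M. Winkler. Regret
minimization for online buffering problems using the weighted majority
algorithm. In \emph{COLT}, 2010.
\bibitem{AT18} J. Altschuler and K. Talwar. Online learning over a finite
action set with limited switching. In \emph{COLT}, 2018.
\bibitem{Dwork10} C. Dwork, M. Naor, T. Pitassi and G.~N. Rothblum.
Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{deRooij14} S. de Rooij, T. van Erven, P.~D. Gr\"unwald and W.~M.
Koolen. Follow the leader if you can, hedge if you must. \emph{J. Mach.
Learn. Res.}, 15, 2014.
\bibitem{CLS05} N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret
with label efficient prediction. \emph{IEEE Trans. Inf. Theory}, 51(6),
2005.
\bibitem{Neu15} G. Neu. Explore no more: Improved high-probability regret
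bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.
\bibitem{Auer02} P. Auer, N. Cesa-Bianchi, Y. Freund and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1),
2002.
\bibitem{WO02} M.~J. Weinberger and E. Ordentlich. On delayed prediction of
individual sequences. \emph{IEEE Trans. Inf. Theory}, 48(7), 2002.
\bibitem{ST83} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic
trees. \emph{J. Comput. Syst. Sci.}, 26(3), 1983.
\bibitem{Joffe74} A. Joffe. On a set of almost deterministic
$k$-independent random variables. \emph{Ann. Probab.}, 2(1), 1974.
\bibitem{Hadar19} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz.
Communication complexity of estimating correlations. In \emph{STOC}, 2019.
\end{thebibliography}
\end{document}
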